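# How Many Parts Replace a Learned Core in Intermediate Variables Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor decomposition-based models for knowledge graph completion cut their embeddings into $P$ parts and combine them through a core tensor, which is either learned or predetermined. Xiao and Cao showed that the main term of their intermediate variables regularization (IVR) is bounded below by the overlapped trace norm. A learned core with $n$ parts attains this bound on every $n\times n\times n$ tensor. We ask whether a predetermined core can do the same, and find a threshold at $P=n^3$. No predetermined core is exactly tight. However, an explicit core assembled from ComplEx cores is tight within a factor $1+\varepsilon$ and has $O(n^3\log(n/\varepsilon))$ parts. Conversely, tightness within any constant factor requires $\Omega(n^3/\log^3 n)$ parts, whatever the embedding dimension, the regularization coefficients and the entries of the core.

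## 1 Introduction

Knowledge graph completion predicts the missing entries of a third-order tensor indexed by head entities, relations and tail entities. Xiao and Cao (2024) write tensor decomposition-based (TDB) models as sums of Tucker blocks that share one $P\times P\times P$ core. TuckER learns this core. CP, ComplEx, SimplE, ANALOGY and QuatE fix it in advance.

Their regularizer, IVR, penalizes the partial products that arise in each way of evaluating a block. It has two halves. The first, IVR-1, accounts for most of the gain in their ablation study. It is bounded below by the overlapped trace norm, and equality can be attained. The core that attains equality is built from the tensor being represented, and the authors note that the bound may be loose for other models.

This raises a question. **Can one core, chosen before seeing any data, make IVR tight for all tensors, and how many parts does it need?** Elementary considerations leave a wide range. A single block with $n^2$ parts can already express every $n\times n\times n$ tensor. On the other hand, storing a net of all the cores that TuckER might learn takes exponentially many parts.

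We show that the answer is $n^3$, up to logarithmic factors. Our contributions are the following.

1. We prove that every predetermined core fails to be tight on almost every tensor.
2. We construct a sparse core with $O(n^3\log(n/\varepsilon))$ parts that is tight within $1+\varepsilon$ on all tensors.
3. We prove that every core with $n^{3-\Omega(1)}$ parts loses a factor $n^{\Omega(1)}$. This remains true if the core also has $n^{3-\Omega(1)}$ trainable linear parameters.

## 2 Related Work

**Tensor Decomposition Based Models.** Sums of Tucker blocks were studied by De Lathauwer (2008). Tran and Takasu (2020) applied them to knowledge graphs with a shared core. They identified ComplEx (Trouillon et al., 2017) and SimplE as fixed patterns and questioned whether such patterns are optimal. Their analysis concerns parameter counts, as does the expressiveness analysis of TuckER (Balažević et al., 2019). We compare fixed and learned cores by the penalty they induce.

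**Regularization.** The overlapped trace norm is a standard convex surrogate for multilinear rank (Tomioka et al., 2011; Mu et al., 2014). Factor penalties with unboundedly many terms are known to induce convex penalties on the product (Bach et al., 2008; Haeffele and Vidal, 2015), and our Lemma 1 is an instance of this. Lacroix et al. (2018) and Zhang et al. (2020) relate penalties for CP to tensor nuclear norms.

The closest results are Propositions 1 and 3 of Xiao and Cao (2024), which treat the learned core and the CP core. We know of no earlier bound that optimizes over all predetermined cores. The tools we borrow are credited in the appendix.

## 3 Methods

Section 3.1 defines the norm that IVR induces through a given core. Section 3.2 describes our core, and Section 3.3 states the results. The letters $c,C$ denote positive absolute constants whose values may change, and $\|\cdot\|$ is the operator norm.

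### 3.1 General Form

Write $W[H,R,T]=W\times_1H\times_2R\times_3T$. For a nonzero core $W\in\mathbb R^{P\times P\times P}$, the general form of a TDB model with embedding dimension $D$ is
$$X=\sum_{d=1}^{D/P}W[H_d,R_d,T_d],\qquad H_d,R_d,T_d\in\mathbb R^{n\times P}.\tag{1}$$
We call each summand a *block*. We use the power $\alpha=2$, which Xiao and Cao use for TuckER. Then IVR-1 is
$$\begin{aligned}\mathrm{reg}=\sum_d\Big(&\lambda_1\big(\|H_d\|_F^2+\|R_d\|_F^2+\|T_d\|_F^2\big)\\&+\lambda_4\big(\|W[I,R_d,T_d]\|_F^2+\|W[H_d,I,T_d]\|_F^2+\|W[H_d,R_d,I]\|_F^2\big)\Big).\end{aligned}\tag{2}$$

Let $X_{(1)},X_{(2)},X_{(3)}$ be the unfoldings of $X$. The overlapped trace norm is
$$L(X)=\|X_{(1)}\|_*+\|X_{(2)}\|_*+\|X_{(3)}\|_*.$$
Xiao and Cao prove that $\mathrm{reg}\ge2\sqrt{\lambda_1\lambda_4}\,L(X)$, with equality for a suitable block whose core depends on $X$.

For a predetermined core, define
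$$\|X\|_W=\inf\frac{\mathrm{reg}}{2\sqrt{\lambda_1\lambda_4}},$$
where the infimum is over all $D$, all decompositions (1), and all $\lambda_1,\lambda_4>0$. By Lemma 1 this is a norm, and it is at least $L$. We measure the loss by the *distortion*
$$\kappa_n(W)=\max_{X\ne0}\frac{\|X\|_W}{L(X)},\qquad \kappa(n,P)=\inf_{0\ne W\in\mathbb R^{P\times P\times P}}\kappa_n(W).$$

Both norms are unchanged by isometric embeddings of the three modes. Thus $n$ may be read as a bound on the multilinear rank, and the numbers of entities and relations may be larger.

### 3.2 A Universal Core

Fix a number of digits $B\ge2$. The core has $n$ *shared* parts and $n^3B$ *digit* parts, the latter indexed by $e=(i,j,k,b)\in[n]^3\times[B]$. Put $\theta=2^{-B/2}$, $w_b=2^{-b}$ for $b<B$, and $w_B=2^{1-B}$. Let $F$ be the tensor of the trilinear form
$$F(h,r,t)=\sum_{e=(i,j,k,b)}\frac{w_b}{2}\,\mathrm{Im}\Big[\Big(h_i+\frac{\mathrm i h_e}{\theta}\Big)\Big(r_j+\frac{\mathrm i r_e}{\theta}\Big)\Big(t_k+\frac{\mathrm i t_e}{\theta}\Big)\Big].\tag{3}$$
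Each summand is a rescaled ComplEx core with its two tail parts exchanged. The tensor $F$ has $4n^3B$ nonzero entries.

The embeddings store the binary digits of a learned core in their digit parts. They do so at the small amplitude $\theta$, which costs little norm. Reading such small coordinates would normally create intermediate variables of size $1/\theta$. In (3) these cancel, because $(1+\mathrm ix)^2$ has zero real part when $x=\pm1$.

### 3.3 Theoretical Analysis

Throughout, $n\ge3$. We begin with exact tightness.

**Proposition 1.** *For every nonzero core $W$, with any number of parts, $\|X\|_W>L(X)$ for almost every $X\in\mathbb R^{n\times n\times n}$.*

The gap can nevertheless be made exponentially small in $P/n^3$.

**Proposition 2.** *Let $0<\varepsilon\le1$, $B=\lceil17+7\log_2n+5\log_2(1/\varepsilon)\rceil$ and $W^\star=(6n/\varepsilon)^{3/2}F$. Then $W^\star$ has $n+n^3B$ parts and $\kappa_n(W^\star)\le1+\varepsilon$. Moreover, every $X$ with $L(X)=1$ is exactly one block, with $\mathrm{reg}\le2(1+\varepsilon)$ at $\lambda_1=\lambda_4=1$.*

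Our main result is the converse. It covers cores that are partly learned, and a predetermined core is the case $q=1$.

**Proposition 3.** *Let $\mathcal W$ be a $q$-dimensional linear space of $P\times P\times P$ tensors, and let $G\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries. With probability at least $1/2$, every nonzero $W\in\mathcal W$ satisfies*
$$\|G\|_W\ \ge\ c\left(\frac{n^3}{(P+q+n^2)\log^3n}\right)^{1/5}L(G).$$

A block has $3nP$ parameters, so counting them gives nothing beyond $P\approx n^2$. We show that a block with small intermediate variables can be replaced by one with only about $P+n^2$ parameters, while nearly preserving its correlation with $G$.

The next statement gives upper bounds below the threshold.

**Proposition 4.** *For $1\le s\le n$ and every nonzero core, $\kappa_n(W)\le18\,(n/s)\,\kappa_s(W)$.*

Together, these results locate the threshold.

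**Theorem 1.** *For each fixed $\kappa>1$, the least number of parts of a predetermined core with distortion at most $\kappa$ is $\Omega(n^3/\log^3n)$ and $O(n^3\log n)$. Furthermore, for $n^2\le P\le n^3$,*
$$c\left(\frac{n^3}{P\log^3n}\right)^{1/5}\le\kappa(n,P)\le C\left(\frac{n^3\log n}{P}\right)^{1/3}.$$

All proofs are in Appendix A.

## 4 Consequences

**The number of parts.** Let $P=\lceil n^\beta\rceil$ with $\beta$ fixed. Propositions 2 and 3 and Theorem 1 give the following.

| Range | Best distortion $\kappa(n,P)$ |
|---|---|
| $\beta\le2$ | at least $n^{1/5-o(1)}$ |
| $2\le\beta<3$ | between $n^{(3-\beta)/5-o(1)}$ and $n^{(3-\beta)/3+o(1)}$ |
| $\beta>3$ | at most $1+2^{-\Omega(n^{\beta-3})}$ |

In particular, replacing the complex numbers or quaternions by any algebra of dimension $n^{2.99}$ cannot reproduce the penalty of TuckER. The lower bounds also hold when head and tail embeddings are tied, since tying only removes decompositions.

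**The ways of computing.** The exponent 3 comes from penalizing all three ways of evaluating a block. Suppose that $T$ and $W[H,R,I]$ are not penalized. The core $\sum_{i,j}h_ir_jt_{ij}$ has $n^2$ parts, and $W[I,I,T]$ can be any $n\times n\times n$ tensor, padded with zeros.

Take $H$ and $R$ to be $(X_{(l)}X_{(l)}^\top)^{1/4}$ for $l=1,2$, and choose $T$ so that $W[I,I,T]=X[H^+,R^+,I]$. At $\lambda_1=\lambda_4=1$ the remaining penalty is exactly $2(\|X_{(1)}\|_*+\|X_{(2)}\|_*)$. Thus, with two ways, $n^2$ parts give exact tightness.

## 5 Conclusion

Under IVR-1, a learned core with $n$ parts is worth a predetermined core with about $n^3$ parts. Logarithmic factors at the threshold remain open, as does the gap between the exponents $1/5$ and $1/3$ below it.

Our results concern the unweighted penalty (2), and the construction uses separate head and tail embeddings. Its entries are polynomially large in $n/\varepsilon$. We report no experiments and make no claim that this core is easy to train.

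## Appendix A. Proofs

We use five known results.

**(T1) Matrix Khintchine inequality** (Tropp, 2015, Chapter 4). For fixed $d\times d$ matrices $Y_l$ and independent uniform signs $\epsilon_l$,
$$\mathbb E\Big\|\sum_l\epsilon_lY_l\Big\|^2\le C\log(2d)\max\Big\{\Big\|\sum_lY_lY_l^\top\Big\|,\Big\|\sum_lY_l^\top Y_l\Big\|\Big\}.$$

**(T2) Column selection** (Deshpande et al., 2006). Let $\Theta$ be a $d\times d$ matrix and $\nu\le d$. There are $\nu$ columns of $\Theta$ such that the orthogonal projection $\Pi$ onto their span satisfies $\|(I-\Pi)\Theta\|_F^2\le(\nu+1)\sum_{i>\nu}\sigma_i(\Theta)^2$.

**(T3) Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $u$ real polynomials of degree at most $\Delta$ in $K$ variables realize at most $(Cu\Delta)^K$ patterns in $\{-,0,+\}^u$.

**(T4) Gaussian width** (the covering bound of Mu et al., 2014, with Dudley's inequality). The expected supremum of $\langle G,Y\rangle$ over tensors with $\|Y\|_F\le1$ and multilinear rank at most $(r,r,r)$ is at most $C\sqrt{nr+r^3}$.

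**(T5) Asymptotic critical values** (Kurdyka, 1998). Let $f$ be a $C^1$ semialgebraic function on a bounded open subset of a Euclidean space. Only finitely many real numbers are limits of $f(x_i)$ along sequences with $\nabla f(x_i)\to0$.

### A.1 The induced norm

Define the cost of a block by
$$\mathrm{cost}(H,R,T)=\|H\|_F\|W[I,R,T]\|_F+\|R\|_F\|W[H,I,T]\|_F+\|T\|_F\|W[H,R,I]\|_F.$$
It is absolutely homogeneous in each factor. Since $\|AA'\|_*\le\|A\|_F\|A'\|_F$, its three terms dominate the respective terms of $L(W[H,R,T])$.

**Lemma 1.** *$\|X\|_W$ is the infimum of $\sum_d\mathrm{cost}(H_d,R_d,T_d)$ over all decompositions (1). In particular, it is a norm and is at least $L(X)$.*

*Proof.* By the AM–GM inequality, $\mathrm{reg}/(2\sqrt{\lambda_1\lambda_4})$ is at least the total cost.

For the converse, discard zero blocks and put $\lambda_1=1/\rho$, $\lambda_4=\rho$. For a given block, choose $a_1,a_2,a_3>0$ satisfying
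$$a_1\|H\|_F=\rho\,a_2a_3\|W[I,R,T]\|_F$$
and the two analogous equations. Their logarithms form a nonsingular linear system. Multiplying the equations shows that $\tau=a_1a_2a_3$ is a constant times $\rho^{-3}$.

The block $(a_1H,a_2R,a_3T)$ represents $\tau W[H,R,T]$ and has $\mathrm{reg}/2=\tau\,\mathrm{cost}(H,R,T)$. Take $\lceil1/\tau\rceil$ copies, and shrink their first factors so that they sum to $W[H,R,T]$. Then $\mathrm{reg}/2\le(1+\tau)\,\mathrm{cost}(H,R,T)$. Now let $\rho\to\infty$.

The infimum is finite because every rank-one tensor is a block. ∎

Let $X_r$ be the projection of $X$, in each mode, onto the top $r$ left singular vectors of that unfolding, with $X_r=X$ for $r\ge n$. Every matrix satisfies $\sum_{i>r}\sigma_i^2\le(\sum_i\sigma_i)^2/r$, and the projections are nested. Hence
$$L(X_r)\le L(X),\qquad\|X_{2r}-X_r\|_F\le\|X-X_r\|_F\le L(X)/\sqrt r.\tag{4}$$

### A.2 Proof of Proposition 1

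*Step 1: almost every direction is extreme.* Let $X_{::k}$ be the frontal slices of $X$. Call $X$ *generic* if its unfoldings have rank $n$ and the equations $A_1X_{::k}=X_{::k}A_2^\top$, $k\in[n]$, force $A_1=A_2$ to be scalar.

The second condition holds when the first three slices are $I$, $\mathrm{diag}(1,\dots,n)$ and the all-ones matrix. Each condition says that a matrix depending linearly on $X$ has its maximal possible rank. So almost every $X$ is generic.

Let $X$ be generic with $L(X)=1$, and suppose $X=(Y+Y')/2$ with $L(Y),L(Y')\le1$. The triangle inequality is then an equality in every mode. If $X_{(l)}=U\Sigma V^\top$ is a compact SVD, this gives $\langle UV^\top,Y_{(l)}\rangle=\|Y_{(l)}\|_*$. Therefore the row space of $Y_{(l)}$ lies in that of $X_{(l)}$.

It follows that $Y=X[A_1,I,I]=X[I,A_2,I]$ for some $A_1,A_2$. By genericity $Y=aX$ and $Y'=(2-a)X$, which forces $a=1$. Thus $X$ is an extreme point of the unit ball of $L$.

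Now suppose also that $\|X\|_W=1$. Let $\mathcal A$ be the closure of the set of tensors given by blocks of cost 1. It is a compact symmetric subset of the unit ball of $L$. By Lemma 1, $X$ lies in its convex hull, so $X\in\mathcal A$. We fix a sequence of blocks of cost 1 with $X'=W[H,R,T]\to X$, and suppress its index.

*Step 2: tight blocks nearly close under multiplication.* Eventually $H,R,T$ have rank $n$. Write $H=A_1U_1$, $R=A_2U_2$, $T=A_3U_3$, with $A_l$ invertible and $U_lU_l^\top=I_n$. Put
$$Q=W[U_1,U_2,U_3],\qquad E_1=W[I-U_1^\top U_1,U_2,U_3],$$
and define $E_2,E_3$ analogously. Let $\Psi=W[I,R,T]_{(1)}$. Then
$$\|X'_{(1)}\|_*\le\|H\|_F\|U_1\Psi\|_F\le\|H\|_F\|\Psi\|_F.$$
Summed over the three modes, the left sides tend to 1 and the right sides equal 1. Hence $\|U_1\Psi\|_F/\|\Psi\|_F\to1$. Equivalently,
$$\|E_1[I,A_2,A_3]\|_F\big/\|Q[I,A_2,A_3]\|_F\to0.$$

We also have $\sigma_n(X'_{(1)})\le\sigma_n(A_1)\|\Psi\|_F$, so $\|A_1\|_F/\sigma_n(A_1)\le1/\sigma_n(X'_{(1)})$. The same holds in every mode, so the $A_l$ have bounded condition numbers. Consequently
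$$\|E_l\|_F/\|Q\|_F\to0\qquad(l=1,2,3).\tag{5}$$
Along a subsequence, $Q/\|Q\|_F\to Q_\infty$ and each $A_l/\|A_l\|_F$ has an invertible limit. So $X$ lies in the $GL_n^3$-orbit of $Q_\infty$.

*Step 3: only finitely many orbits occur.* Let $p$ be an $O(n)^3$-invariant polynomial. On triples $U=(U_1,U_2,U_3)$ with orthonormal rows and $Q\ne0$, put $f(U)=p(Q/\|Q\|_F)$. A tangent vector $\dot U$ changes $Q$ by
$$\dot Q=\sum_lQ\times_l(\dot U_lU_l^\top)+\sum_lE_l\times_l\dot U_l.$$
The matrices $\dot U_lU_l^\top$ are skew-symmetric, so the first sum does not change $f$. The gradient of $Q\mapsto p(Q/\|Q\|_F)$ is at most a constant, depending on $p$, divided by $\|Q\|_F$. By (5), the gradient of $f$ tends to zero along our sequence.

Compose $f$ with the map $Z\mapsto(ZZ^\top)^{-1/2}Z$ in each argument. This extends $f$ to a bounded open set, consisting of the triples with singular values in $(1/2,2)$ and $Q\ne0$. The gradient still tends to zero along the sequence. By (T5), $p(Q_\infty)$ lies in a finite set depending only on $W$ and $p$.

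Finitely many invariant polynomials separate the orbits of a compact linear group. So $Q_\infty$ lies in one of finitely many $O(n)^3$-orbits, and $X$ lies in one of finitely many $GL_n^3$-orbits. Each of the latter is a cone of dimension at most $3n^2-2<n^3$. Their union has measure zero. ∎

### A.3 Proof of Proposition 2

**Lemma 2.** *Let $\eta=n^2\theta$. For every $Q\in[-1,1]^{n\times n\times n}$ there are $U_1,U_2,U_3$ with $\|U_l\|\le1+\eta$ and $F[U_1,U_2,U_3]=Q$. Moreover, each of $F[I,U_2,U_3]$, $F[U_1,I,U_3]$ and $F[U_1,U_2,I]$ is within Frobenius distance $\eta$ of $Q$ padded with zeros.*

*Proof.* The polynomial $\phi(x)=(3x-x^3)/2$ fixes $\pm1$ and maps $[-1,1]$ onto itself. Choosing signs greedily, we can write
$$Q_{ijk}=\sum_{b=1}^Bw_b\,\phi(x_{ijkb}),\qquad x_{ijkb}=\pm1\ \ (b<B),\qquad|x_{ijkB}|\le1.$$

Let row $i$ of $U_1$ have entry 1 in shared part $i$, entry $\theta x_e$ in each digit part $e$ with first index $i$, and zeros elsewhere. Define $U_2,U_3$ using the second and third indices. The rows of each matrix have disjoint supports, and $B\theta\le2$. Hence $\|U_l\|^2\le1+n^2B\theta^2\le(1+\eta)^2$.

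If $r$ is row $j$ of $U_2$ and $t$ is row $k$ of $U_3$, then (3) gives
$$F(h,r,t)=\sum_{i,b}w_b\Big(x_eh_i+\frac{1-x_e^2}{2\theta}h_e\Big),\qquad e=(i,j,k,b).$$
Substituting row $i$ of $U_1$ for $h$ gives $\sum_bw_b\phi(x_e)=Q_{ijk}$.

The coefficient of $h_i$ differs from $Q_{ijk}$ by at most $w_B/2$. The coefficient of $h_e$ vanishes for $b<B$ and is at most $w_B/(2\theta)$ for $b=B$. Since $w_B=2\theta^2$, the total squared error is at most $2n^3\theta^2\le\eta^2$. The other modes are symmetric. ∎

*Proof of Proposition 2.* Put $\gamma=\varepsilon/(6n)$. The choice of $B$ gives $\eta\le\varepsilon\gamma^{3/2}/20$. Let $L(X)=1$, and set
$$\ell_l=\|X_{(l)}\|_*,\qquad A_l=\big((X_{(l)}X_{(l)}^\top)^{1/2}+\gamma I\big)^{1/2},\qquad Q=\gamma^{3/2}X[A_1^{-1},A_2^{-1},A_3^{-1}].$$
Then $\|Q\|_F\le1$, $\|A_l\|_F^2=\ell_l+n\gamma$, $\|A_l\|^2\le2$ and $\|A_l^{-1}X_{(l)}\|_F^2\le\ell_l$.

Apply Lemma 2 and take $(H,R,T)=(A_1U_1,A_2U_2,A_3U_3)$. Then $W^\star[H,R,T]=X$, and
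$$\|H\|_F^2+\|R\|_F^2+\|T\|_F^2\le(1+\varepsilon/20)^2(1+\varepsilon/2)\le1+\varepsilon.$$
Also,
$$\|W^\star[I,R,T]\|_F\le\sqrt{\ell_1}+2\eta\gamma^{-3/2}\le\sqrt{\ell_1}+\varepsilon/10,$$
and likewise in the other modes. The squares of these three norms sum to at most $(1+\sqrt3\,\varepsilon/10)^2\le1+\varepsilon$.

Thus $\mathrm{reg}\le2(1+\varepsilon)$ at $\lambda_1=\lambda_4=1$. The distortion bound follows by homogeneity. ∎

### A.4 Proof of Proposition 3

The core may be arbitrarily ill-conditioned. We first show that logarithmically many combinations of the rows of $H,R,T$ determine coordinates in which it is well behaved (Lemmas 3 and 4). We then replace one factor at a time by a factor with few parameters (Lemma 5). Finally, we show that a family with few parameters correlates poorly with $G$ (Lemma 6).

The first lemma uses the quadratic matrix equation of Helton et al. (2007), which plays a role similar to operator scaling (Gurvits, 2004). Its tail bound follows Ahlswede and Winter (2002).

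**Lemma 3.** *Let $A_1,\dots,A_n$ be symmetric $p\times p$ matrices, let $\Phi$ be a matrix with $p$ rows, and let $m=\lceil64\log(4p)\rceil$. There is $\Gamma\in\mathbb R^{m\times n}$ such that $\tilde A_l=\sum_k\Gamma_{lk}A_k$ and $\hat S=I+\sum_l\tilde A_l^2$ satisfy*
$$\sum_kA_k\hat S^{-1}A_k\preceq4\hat S,\qquad\sum_l\|\tilde A_l\Phi\|_F^2\le2\sum_k\|A_k\Phi\|_F^2.$$

*Proof.* The map $S\mapsto I+\sum_kA_kS^{-1}A_k$ preserves the compact convex set $\{I\preceq S\preceq I+\sum_kA_k^2\}$. By Brouwer's theorem it has a fixed point $S$. Put $\bar A_k=S^{-1/2}A_kS^{-1/2}$, so that $\sum_k\bar A_k^2=I-S^{-1}$.

For a standard Gaussian vector $g$, let $\bar A(g)=\sum_kg_k\bar A_k$ and $Y=\bar A(g)^2+S^{-1}$. Then $Y\succeq0$ and $\mathbb EY=I$. Moreover,
$$\mathbb E\bar A(g)^4=\sum_{k,l}\big(\bar A_k^2\bar A_l^2+\bar A_k\bar A_l^2\bar A_k+\bar A_k\bar A_l\bar A_k\bar A_l\big)\preceq3I.$$
For the last term we used Cauchy–Schwarz: for a unit vector $u$,
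$$\sum_{k,l}\langle\bar A_l\bar A_ku,\bar A_k\bar A_lu\rangle\le\sum_{k,l}\|\bar A_k\bar A_lu\|^2\le1.$$
Therefore $\mathbb EY^2\preceq2\,\mathbb E\bar A(g)^4+2S^{-2}\preceq8I$. It follows that $\mathbb Ee^{-tY}\preceq(1-t+4t^2)I$ for $t>0$.

Take independent copies $g_1,\dots,g_m$ and the corresponding $Y_1,\dots,Y_m$. Iterating the Golden–Thompson inequality, with $t=1/16$, gives
$$\Pr\Big[\lambda_{\min}\Big(\sum_lY_l\Big)\le\frac m2\Big]\le p\,e^{m(-t/2+4t^2)}=p\,e^{-m/64}\le\frac14.$$

Let $\Gamma$ have rows $g_l/\sqrt m$. Outside this event, $S^{-1}\preceq I$ gives
$$\hat S\succeq I+\sum_l\tilde A_lS^{-1}\tilde A_l\succeq S/2.$$
Hence $\sum_kA_k\hat S^{-1}A_k\preceq2S\preceq4\hat S$. The second conclusion fails with probability at most $1/2$ by Markov's inequality, so some $\Gamma$ satisfies both. ∎

Call $(V;H,R,T)$ *$a$-bounded* if $H$, $R$, $T$, $V[I,R,T]$, $V[H,I,T]$ and $V[H,R,I]$ all have Frobenius norm at most $a$.

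**Lemma 4.** *Let $(V;H,R,T)$ be $a$-bounded. There are invertible $N_1,N_2,N_3$ such that*
$$V'=V[N_1,N_2,N_3],\qquad H'=HN_1^{-1},\qquad R'=RN_2^{-1},\qquad T'=TN_3^{-1}$$
*represent the same tensor and have the following properties.*

1. *$\|H'\|_F,\|R'\|_F,\|T'\|_F\le3a$.*
2. *The $n$ slices $Z_k\in\mathbb R^{P\times P}$ of $V'[I,I,T']$ satisfy $\sum_kZ_kZ_k^\top\preceq4I$ and $\sum_kZ_k^\top Z_k\preceq4I$. So do the $n$ slices of $V'[H',I,I]$ and those of $V'[I,R',I]$.*
3. *$(N_1,N_2,N_3)$ is the value of a polynomial map at $V$ and $O(P\log2P)$ further real numbers. The map depends only on $P$ and has degree $O(P)$.*

*Proof.* Let $V_k$ be the frontal slices of $V[I,I,T]$. Apply Lemma 3 with
$$A_k=\begin{pmatrix}0&V_k\\V_k^\top&0\end{pmatrix},\qquad\Phi=\mathrm{diag}(H^\top,R^\top),$$
and put $\tilde T=\Gamma T$. Then $\hat S=\mathrm{diag}(I+J_{13},I+J_{23})$, where $J_{l3}$ is the Gram matrix of the rows of $V[I,I,\tilde T]_{(l)}$. The lemma gives
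$$\sum_kV_k(I+J_{23})^{-1}V_k^\top\preceq4(I+J_{13}),\qquad\sum_kV_k^\top(I+J_{13})^{-1}V_k\preceq4(I+J_{23}),\tag{6}$$
$$\mathrm{Tr}(HJ_{13}H^\top)+\mathrm{Tr}(RJ_{23}R^\top)\le4a^2.$$

Do the same in the other two modes, obtaining $\tilde R,J_{12},J_{32}$ and $\tilde H,J_{21},J_{31}$. Put $S_l=I+\sum_{l'\ne l}J_{ll'}$, and take any $N_l$ with $N_lS_lN_l^\top=I$.

Then $\|H'\|_F^2=\mathrm{Tr}(HS_1H^\top)\le9a^2$, and likewise for $R',T'$. This is property 1. The inequalities (6) remain true when $I+J_{13}$ and $I+J_{23}$ are increased to $S_1$ and $S_2$. Since $Z_k=N_1V_kN_2^\top$ and $S_l^{-1}=N_l^\top N_l$, property 2 follows.

For property 3, note that $S_l$ is a polynomial of degree 4 in $V,\tilde H,\tilde R,\tilde T$. For a positive definite $S$, let row $i$ of $\Lambda(S)$ be the last row of the adjugate of its leading $i\times i$ block, padded with zeros. Then $\Lambda(S)S\Lambda(S)^\top$ is diagonal and positive definite.

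We may therefore take $N_l=\mathrm{diag}(\zeta_l)\Lambda(S_l)$ for suitable $\zeta_l\in\mathbb R^P$. The further real numbers are the entries of $\tilde H,\tilde R,\tilde T,\zeta_1,\zeta_2,\zeta_3$. ∎

Fix a large absolute constant $C_0$. Call $G$ *regular* if $\|G_{(l)}\|\le C_0n$ for every $l$, and $|\langle G,x\otimes y\otimes z\rangle|\le C_0\sqrt n$ for all unit vectors $x,y,z$.

The next proof uses random sampling, and the powering device of randomized low-rank approximation (Halko et al., 2011).

**Lemma 5.** *Let $P\le n^3$ and $0<\delta\le1$. Let $G$ be regular and $(V';H',R',T')$ be as in Lemma 4. There is $\hat H$ such that $(V';\hat H,R',T')$ is $6a$-bounded and*
$$|\langle G,V'[H'-\hat H,R',T']\rangle|\le36a^2\delta n.$$
*Moreover, $\hat H$ is the value of a polynomial map at $V'$ and $O(\delta^{-2}(P+n^2)\log^2n)$ further real numbers. The map depends only on $n,P,\delta$ and has degree $n^{O(1)}$.*

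*Proof.* Identify $\mathbb R^{n\times P}$ with $\mathbb R^d$, where $d=nP$. Let $G_k$ be the frontal slices of $G$, and put $M=\sum_kG_k\otimes Z_k$. For every $Y\in\mathbb R^{n\times P}$,
$$\langle G,V'[Y,R',T']\rangle=\langle Y,MR'\rangle.$$
Also,
$$\|M\|_F^2\le\|G_{(3)}\|^2\sum_k\|Z_k\|_F^2\le4C_0^2n^2P.\tag{7}$$

*Sampling $M$.* For $s\in\{\pm1\}^n$, put $G(s)=\sum_ks_kG_k$ and $Z(s)=\sum_ks_kZ_k$. For uniform $s$ we have $\mathbb E\,G(s)\otimes Z(s)=M$. Regularity gives $\|G(s)\|\le C_0n$, and (T1) gives $\mathbb E\|Z(s)\|^2\le C\log n$.

Let $\hat M=\mu^{-1}\sum_{l\le\mu}G(s_l)\otimes Z(s_l)$ for independent uniform $s_l$. Symmetrization and (T1) yield
$$\mathbb E\|\hat M-M\|\le\frac{C\sqrt{\log n}}{\mu}\Big(\sum_l\mathbb E\,\|G(s_l)\|^2\|Z(s_l)\|^2\Big)^{1/2}\le\frac{Cn\log n}{\sqrt\mu}.$$
Take $\mu=\lceil C\delta^{-2}\log^2n\rceil$ and fix a sample with $\|\hat M-M\|\le\delta n$.

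*Projecting $H'$.* Let $\nu=\min\{d,\lceil4C_0^2P/\delta^2\rceil\}$. By (7), $\sigma_i(\hat M)\le2\delta n$ for $i>\nu$. Put $j=\lceil\log_2d\rceil$ and $\Theta=(\hat M\hat M^\top)^j$. By (T2), the projection $\Pi$ onto the span of some $\nu$ columns of $\Theta$ satisfies
$$\|(I-\Pi)\Theta\|\le d\,(2\delta n)^{2j}.$$
For a unit vector $u$ with $\Pi u=0$, Jensen's inequality gives
$$\|\hat M^\top u\|^{2j}\le u^\top\Theta u\le d\,(2\delta n)^{2j}.$$
Hence $\|M^\top u\|\le(2\sqrt2+1)\delta n\le4\delta n$.

Set $\hat H=\Pi H'$. Then $|\langle H'-\hat H,MR'\rangle|\le4\delta n(3a)^2$, as required.

All three factors have norm at most $3a$. Property 2 of Lemma 4, applied to the slices formed with $T'$ and with $R'$, bounds the three intermediate variables by $6a$.

*Counting parameters.* The matrix $\hat M$ is a polynomial in $V'$, the $\mu$ matrices $G(s_l)$ and the $\mu$ vectors $s_l^\top T'$. We treat these matrices and vectors as $\mu(n^2+P)$ free parameters.

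Next, $\hat H=\Theta z$ for a vector $z$ with at most $\nu$ nonzero entries. Let $\pi(y)\in\mathbb R^d$ list the Lagrange basis polynomials for the nodes $1,\dots,d$. Then $z=\sum_{i\le\nu}\xi_i\,\pi(y_i)$ for $2\nu$ further parameters $\xi_i,y_i$. The total degree is $O(d)$. ∎

A *rational map of degree $\Delta$* is a tuple of polynomials divided by one common polynomial, all of degree at most $\Delta$. It is defined where the denominator is nonzero. Under composition, degrees at most multiply.

**Lemma 6.** *Let $\mathcal Y\subset\mathbb R^{n\times n\times n}$ be the image of a rational map of degree $n^{O(1)}$ in $K\ge n^2$ variables. For standard Gaussian $G$,*
$$\mathbb E\sup\{|\langle G,Y\rangle|:Y\in\mathcal Y,\ L(Y)\le1\}\le C(K\log n)^{1/3}.$$

*Proof.* Write the map as $(p_{ijk}/p_0)$. Tensors with $L(Y)\le1$ have entries in $[-1,1]$. Apply (T3) to the polynomials $p_0(p_{ijk}-yp_0)$, where $y\in n^{-3}\mathbb Z\cap[-1,1]$.

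Choose one tensor of $\mathcal Y\cap\{L\le1\}$ for each sign pattern that occurs there. This gives a set $\mathcal N$ with $\log|\mathcal N|\le CK\log n$ that approximates $\mathcal Y\cap\{L\le1\}$ entrywise within $n^{-3}$. Passing to $\mathcal N$ changes the expected supremum by at most 1.

Let $s$ be a power of two within a factor 2 of $(K\log n)^{1/3}$. In the notation of (4), decompose each $Y\in\mathcal N$ as
$$Y=Y_1+\sum_{r=1,2,4,\dots,s/2}(Y_{2r}-Y_r)+(Y-Y_s).$$
The first term contributes at most $C\sqrt n$ by (T4). By (4) and (T4), the term with index $r$ contributes at most $C\sqrt{n+r^2}$, and it vanishes for $r\ge n$. The last term has Frobenius norm at most $s^{-1/2}$, so its expected maximum over $\mathcal N$ is at most $\sqrt{2\log(2|\mathcal N|)/s}\le Cs$.

The total is at most $C(\sqrt n\log n+s)$. This is at most $Cs$ because $K\ge n^2$. ∎

*Proof of Proposition 3.* Put
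$$\delta=\big((P+q+n^2)\,n^{-3}\log^3n\big)^{1/5}.$$
If $\delta\ge1$, the claim follows from $\|\cdot\|_W\ge L$. So assume $\delta<1$, which implies $P\le n^3$.

Let $G$ be regular. Consider a nonzero block with core $W\in\mathcal W$, scaled to have cost 1, and let $X$ be its value. Normalize its three factors to Frobenius norm 1 and absorb the scalars into the core. This gives a 1-bounded representation of $X$ whose core lies in $\mathcal W$.

Perform three rounds. In the first, apply Lemma 4 and then replace the first factor using Lemma 5. In the second and third, do the same for the second and third factors. The value of $a$ goes through $1,6,36,216$. The final tensor $\hat X$ therefore satisfies
$$L(\hat X)\le3\cdot216^2,\qquad|\langle G,X-\hat X\rangle|\le C\delta n.\tag{8}$$

We now count the parameters of $\hat X$. The initial core is linear in $q$ parameters. After each round, the core and all factors replaced so far are rational functions of the parameters introduced so far. Indeed, Lemma 4 transforms them by the matrices $N_l$ and $N_l^{-1}$, and Lemma 5 expresses the new factor through the core and new parameters. Factors not yet replaced are never inputs to these maps.

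After three rounds, $\hat X$ lies in the image $\mathcal Y$ of a rational map of degree $n^{O(1)}$. The number $K$ of its variables satisfies
$$n^2\le K\le C\delta^{-2}(P+q+n^2)\log^2n.$$
The values of the parameters depend on $G$ and on the block. The map itself, and hence $\mathcal Y$, depends only on $n$ and $\mathcal W$. By the choice of $\delta$, we have $(K\log n)^{1/3}\le C\delta n$.

Now let $G$ be Gaussian. With large enough constants, the following three events hold together with probability at least $1/2$.

- $G$ is regular. This follows from Markov's inequality, (T4) with $r=1$, and $\mathbb E\|G_{(l)}\|\le n+\sqrt n$.
- $\|G\|_F\ge n^{3/2}/2$. By Chebyshev's inequality this fails with probability less than $1/7$.
- $|\langle G,Y\rangle|\le C\delta n$ for all $Y\in\mathcal Y$ with $L(Y)\le3\cdot216^2$. This follows from Lemma 6, after rescaling, and Markov's inequality.

On their intersection, (8) gives
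$$\langle G,W[H,R,T]\rangle\le C\delta n\cdot\mathrm{cost}(H,R,T)$$
for every $W\in\mathcal W$ and every block. Summing over a decomposition of $G$ and using Lemma 1, we get $\|G\|_F^2\le C\delta n\,\|G\|_W$. Since $L(G)\le3\sqrt n\,\|G\|_F$,
$$\frac{\|G\|_W}{L(G)}\ge\frac{\|G\|_F}{3C\delta n^{3/2}}\ge\frac c\delta.\qquad∎$$

### A.5 Proofs of Proposition 4 and Theorem 1

*Proof of Proposition 4.* Write $X=X_s+\sum_r(X_{2r}-X_r)$, where $r$ runs through the values $s,2s,4s,\dots$ below $n$. By (4), $\|X_s\|_W\le\kappa_s(W)L(X)$.

In the singular bases, $X_{2r}-X_r$ is supported in a cube of side $2r$. Cut it into at most $(2r/s)^3$ cubes of side $s$. Each piece $Y$ satisfies $\|Y\|_W\le3\sqrt s\,\kappa_s(W)\|Y\|_F$. Cauchy–Schwarz and (4) give
$$\|X_{2r}-X_r\|_W\le3\cdot2^{3/2}\,(r/s)\,\kappa_s(W)L(X).$$
The values of $r$ sum to less than $2n$. The total is therefore at most $(1+17n/s)\,\kappa_s(W)L(X)$. ∎

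*Proof of Theorem 1.* Both lower bounds follow from Proposition 3 with $q=1$. The bound $O(n^3\log n)$ follows from Proposition 2.

For the remaining upper bound, note that padding a core with zero parts does not increase its distortion. For $3\le s\le n$, Proposition 2 with $\varepsilon=1$ gives a core with $\kappa_s\le2$ and at most $C_1s^3\log n$ parts, where $C_1\ge1$ is absolute. Take $s=\lfloor(P/(C_1\log n))^{1/3}\rfloor$ and apply Proposition 4. If this $s$ is less than 3, apply Proposition 4 instead to the CP core $W=1$, which has $\kappa_1(W)=1$. ∎
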